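\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks

\newcommand{\ii}{\mathcal{I}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hx}{\widehat{x}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Synchronous deautoconvolution of noisy positive signals:\\
condensation of the $\ii$-divergence minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the nonnegative signal whose autoconvolution best approximates a noisy record, in the sense of $\ii$-divergence, recovers the signal that generated the record. Only convergence of the partial sums is required. For Poisson data with a number of counts of order $N$, spread over $n+1$ samples, we prove that the minimizers are consistent if and only if $N/n\to\infty$. When $N/n$ has a finite limit, and likewise under multiplicative noise of any fixed size, a nonvanishing amount of mass condenses in a single sample. For $N/n\to0$ we solve the nonconvex minimization problem asymptotically in closed form. Every minimizer then consists of one pulse and a reweighted copy of the raw data, and for a constant signal the pulse carries the fraction $e^{-\pi/2}$ of the mass of the limit. We also find the order of the pulse at high counts, for nondecreasing signals, and show that outside the low count regime a vanishing bound on the samples restores consistency.

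\smallskip
\noindent\textsl{AMS subject classification:} 93B30, 94A17, 62G20
\end{abstract}

\section{Introduction}

This paper concerns the effect of noise on positive deautoconvolution. Nonnegative data $y_0,\ldots,y_n$ are given, and one looks for a nonnegative signal $x_0,\ldots,x_n$ whose autoconvolution $(x*x)_k=\sum_{j=0}^kx_jx_{k-j}$, $0\le k\le n$, is closest to the data in $\ii$-divergence. This is the \emph{synchronous} problem of Finesso and Spreij \cite{fs}. They derive an alternating minimization algorithm for it, and test the algorithm on data $y_k=(k+1)u_k$ with i.i.d.\ factors $u_k$. Up to these factors, such data are the autoconvolution of a constant signal. One may expect the noise to average out in a long record, so that the minimizers approach that constant signal, at least in the sense of local averages. We investigate whether this is true. For Poisson data it is the question of consistency of the maximum likelihood estimator.

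The work on deautoconvolution by $\ii$-divergence \cite{cl,fs0,fs} treats the minimization for a fixed data vector. The ill-posedness and regularization of the equation in function spaces are studied in \cite{gh}, and Fourier methods for estimating a density from sums of independent observations in \cite{me}. To our knowledge the consistency of the $\ii$-divergence minimizers has not been considered. The linear theory suggests a positive answer. Poisson likelihood solutions of linear inverse problems may be singular measures \cite{pv}, yet maximum likelihood estimators of mixing distributions are weakly consistent under mild conditions \cite{kw}. On the other hand there are nonparametric models in which maximum likelihood has a wrong limit, see e.g.\ \cite{mw,ri}. Closest in spirit to our findings is the `no blur' solution of blind deconvolution \cite{le}, in which one factor is a pulse and the other one is the data. Such an exact trivial solution is not available here, since the two factors have to be equal.

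Our contribution has three parts. First we show that the minimization does not average out the noise. Under moment conditions, the minimizers are consistent exactly when the noise already tends to zero in $\ell^1$. If the noise persists they \emph{condense}: one of their samples is of the order of the total mass of the true signal (Theorem~\ref{thm:moderate}). Second, we show that under the same conditions this is the only obstruction to consistency, and that for nondecreasing signals and a large number $\lambda$ of counts per sample the largest sample in the first half of the record has order $\lambda^{-1/2}$ (Theorem~\ref{thm:rate}). Third, at low counts we determine all minimizers asymptotically. This is Theorem~\ref{thm:low}, the main result. The limit is explicit, because it solves a continuous time form of the nonlinear system that \cite{fs} solves in each step of the algorithm.

The reason for condensation is that a pulse of mass $\gamma$ copies the rest of the signal into $x*x$. This allows one to fit the noise with a gain of order $\gamma$, while the autoconvolution of the pulse costs only $\gamma^2$. Most of the work goes into showing that nothing but a pulse can fit the noise and, at low counts, that exactly one pulse is used. For the former we cover convolutions by keeping their large Fourier coefficients, an idea familiar from the study of sumsets \cite{agu,ap}, and we use the Hellinger approach to likelihood estimators \cite{vdg}. For the latter we combine a merging inequality with the lifted divergence of \cite{fs}.

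The paper is organized as follows. Section~\ref{sec:problem} describes the data and the notion of consistency. Section~\ref{sec:diffuse} contains two lemmas on convolutions of signals without large samples. Section~\ref{sec:moderate} treats moderate noise and Section~\ref{sec:low} low counts. In Section~\ref{sec:examples} we work out two examples, one of which is the experiment of \cite{fs}. The proof of Theorem~\ref{thm:rate} is in the appendix.

\section{Problem statement and preliminaries}\label{sec:problem}

A \emph{signal} is a vector in $\rr^{n+1}_+$, indexed by $0,\ldots,n$ and extended by zero. Convolutions are restricted to $[0,n]$, an operation which is still commutative and associative. We write $|u|$ for the $\ell^1$ norm, $\|u\|$ for the Euclidean norm, $u\wedge v$ for the componentwise minimum and $\be_s$ for the unit pulse at $s$. Furthermore
\[
u(B)=\sum_{j\in B}u_j,\qquad u[t]=\sum_{j\le tn}u_j,\qquad Q(u)=|u*u|=\sum_{i+j\le n}u_iu_j .
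\]
For nonnegative numbers $\ii(p\|q)=p\log\frac pq-p+q$, with the usual conventions, and for signals $\ii(u\|v)=\sum_k\ii(u_k\|v_k)$. One has
\begin{equation}\label{eq:scalar}
(\sqrt p-\sqrt q)^2\le\ii(p\|q)\le(p-q)^2/q
\end{equation}
and, by the log-sum and Cauchy-Schwarz inequalities,
\begin{equation}\label{eq:vector}
\ii(u(B)\|v(B))\le\ii(u\|v),\qquad |u-v|\le\big(\sqrt{|u|}+\sqrt{|v|}\big)\sqrt{\ii(u\|v)} .
\end{equation}

\begin{problem}[\cite{fs}]\label{problem}
For a given signal $y$, minimize $\ii(x):=\ii(y\|x*x)$ over all signals $x$.
\end{problem}

We let $n\to\infty$, possibly along a subsequence, and suppress $n$ in the notation. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Limits of random variables are in probability, and `whp' means with probability tending to one.

Fix a continuous profile $\alpha:[0,1]\to(0,\infty)$. The true signal is $a_j=\alpha(j/n)/n$ and the noiseless data are $m=a*a$. Put
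\[
f(t)=\int_0^t\alpha(s)\alpha(t-s)\,ds,\qquad F(t)=\int_0^tf(s)\,ds .
\]
Then $\max_k|nm_k-f(k/n)|\to0$ and $c(k+1)\le n^2m_k\le C(k+1)$. The data $y_k$ are independent and nonnegative, with $\EE y_k=m_k$, and belong to at least one of two classes. We speak of \emph{Poisson data} if $Ny_k$ has a Poisson distribution, where $N=N_n\to\infty$. We speak of \emph{moderate noise} if
\begin{equation}\label{eq:moderate}
\EE(y_k-m_k)^2\le Cm_k/n,\qquad \EE(y_k-m_k)^4\le Cn^{-4}.
\end{equation}
This holds for Poisson data with $N\ge cn$, and for $y_k=m_ku_k$ with i.i.d.\ factors of mean one and finite fourth moment. In both classes Chebyshev's inequality gives
\begin{equation}\label{eq:weak}
y[t]\to F(t),\qquad 0\le t\le1 .
\end{equation}

If $y_0=0$, Problem~\ref{problem} may have no solution \cite{fs}. We therefore consider \emph{approximate minimizers}, meaning sequences of random signals $\hx$ with $\ii(\hx)-\inf\ii\to0$. Exact minimizers are a special case. A sequence of random signals $x$ is \emph{consistent} if
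\[
x[t]\to\int_0^t\alpha(s)\,ds,\qquad 0<t<1 .
\]
Since $x[t]$ is monotone in $t$ and the limit is continuous, consistency implies that $\max_{j\le tn}x_j\to0$ for every $t<1$. The next two lemmas use the evident inequalities
\begin{equation}\label{eq:products}
(x*x)[\tau]\le x[\tau]^2,\qquad x[t]\,x[\tau]\le(x*x)[t+\tau],\qquad t+\tau\le1 .
\end{equation}

\begin{lemma}\label{lem:bound}
For $C_0>0$ and $0<t<1$ there is $L=L(\alpha,C_0,t)$ such that whp every signal with $\ii(x)\le C_0$ satisfies $Q(x)\le L$ and $x[t]\le L$.
\end{lemma}

\begin{proof}
By \eqref{eq:vector}, $\ii(y[\tau]\|(x*x)[\tau])\le C_0$ for all $\tau$. In view of \eqref{eq:weak}, the choice $\tau=1$ bounds $Q(x)$ from above, and the choice $\tau=1-t$ bounds $(x*x)[1-t]$ away from zero. Now apply \eqref{eq:products} with $\tau=1-t$.
\end{proof}

\begin{lemma}\label{lem:ident}
If $(x*x)[t]\to F(t)$ for all $0<t<1$, then $x$ is consistent.
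\end{lemma}

\begin{proof}
Passing to subsequences, we may assume almost sure convergence for all $t$ and fix an outcome. By \eqref{eq:products} the measures $\sum_jx_j\delta_{j/n}$ are bounded on compact subsets of $[0,1)$. Let $\mu$ be a vague limit point and let $\nu$ have density $\alpha$. Then $\mu*\mu=\nu*\nu$ on $[0,1)$, that is $(\mu-\nu)*(\mu+\nu)=0$ there. Titchmarsh's theorem \cite[Theorem~4.3.3]{ho} states that the left endpoints of the supports add when two nonzero compactly supported signed measures are convolved. Apply it to the restrictions of $\mu\pm\nu$ to $[0,t]$. As $0$ is in the support of $\mu+\nu$, we get $\mu=\nu$ on $[0,t)$, for every $t<1$.
\end{proof}

By \eqref{eq:weak} and Lemma~\ref{lem:ident}, any method that fits the partial sums of the data is consistent. The failures found below are thus due to the criterion, and not to the ill-posedness of the equation.

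\section{Diffuse signals}\label{sec:diffuse}

Let $\dd_\eps$ be the set of signals $u$ with $|u|\le1$ and $\max_ju_j\le\eps$. We show that for small $\eps$ the convolutions of such signals cannot follow the noise. Both results rest on rounding. For an integer $1\le\ell\le n$ and $u\in\dd_\eps$ put $u'_j=\lfloor\ell u_j\rfloor/\ell$ and $u''=u-u'$. Then $u'\in\dd_\eps$ and $\|u''\|^2\le1/\ell$. Since $\ell u'$ is a vector of nonnegative integers with sum at most $\ell$, there are at most $\binom{n+1+\ell}{\ell}\le(9n/\ell)^\ell$ possibilities for $u'$. We will use the decomposition
\begin{equation}\label{eq:round}
u*v=u'*v'+u''*v+v''*u' .
\end{equation}

\begin{lemma}\label{lem:cover}
For every $\delta>0$ there is $\eps=\eps(\delta)>0$ such that, for large $n$, the set $\{u*v:u,v\in\dd_\eps\}$ is covered by at most $e^{\delta n}$ sets of $\ell^1$ diameter at most $\delta$.
\end{lemma}

\begin{proof}
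Take $\ell=\lceil\kappa n\rceil$, with $\kappa>0$ so small that $(9n/\ell)^{2\ell}\le e^{\delta n/3}$ for large $n$, and put $R=(\kappa n)^{-1/2}$. By \eqref{eq:round} it suffices to cover the signals $b*v$, where $\|b\|\le R$ and $v\in\dd_\eps$, by $e^{\delta n/3}$ balls of $\ell^1$ radius $\delta/4$.

Such a signal is the restriction to $[0,n]$ of a cyclic convolution of length $M=2n+1$. The discrete Fourier transform of $v$ satisfies $|\widehat v(\omega)|\le1$ and $\sum_\omega|\widehat v(\omega)|^2=M\|v\|^2\le M\eps$. For $0<\eta<1$ the set $\Omega=\{\omega:|\widehat v(\omega)|>\eta\}$ therefore has at most $\theta M$ elements, where $\theta=\eps/\eta^2$. By Parseval's identity, the projection of the cyclic convolution on the frequencies in $\Omega$ has Euclidean norm at most $R$, and the remainder has norm at most $\eta R$. A ball of radius $R$ in real dimension $d$ has an $\eta R$-net of at most $(3/\eta)^d$ points. Counting also the choices of $\Omega$ we obtain, for $\theta<1$, at most
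\[
(e/\theta)^{\theta M}(3/\eta)^{2\theta M}
\]
points, one of which is within $\ell^1$ distance $2\eta R\sqrt M\le2\eta\sqrt{3/\kappa}$ of $b*v$. Choose $\eta$ to make this distance at most $\delta/4$, and then $\eps$ to make the number of points at most $e^{\delta n/3}$.
\end{proof}

At low counts the data contain too little randomness for a union bound over $e^{\delta n}$ events, and the following lemma is used instead.

\begin{lemma}\label{lem:sparse}
For Poisson data with $N/n\to0$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\max_B\,(y(B)-\#B/N)\to0$, the maximum being over all sets of indices.
\item $\max_{d\ge1}\sum_k\min(y_k,y_{k+d})\to0$.
\item For every $\delta>0$ there is $\eps>0$ such that whp $|y\wedge(u*v)|\le\delta$ for all $u,v\in\dd_\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=N/n$ and $S=\{k:y_k>0\}$. The events $k\in S$ are independent and have probability at most $C\lambda$. Moreover $\EE|y-1_S/N|\le\frac N2\sum_km_k^2\le C\lambda$. Hence we may replace $y$ with $1_S/N$, and (i) follows.

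(ii) We show that $\kappa:=\max_{d\ge1}\#(S\cap(S+d))/N\to0$. Let $\delta>0$ and $l=\lceil\delta N\rceil$. For fixed $d$ the pairs $\{k,k+d\}\subset S$ are the edges of a union of paths. If there are $2l$ such pairs, then $l$ of them are disjoint. Therefore
\[
\PP(\kappa N\ge2l)\le n\binom nl(C\lambda)^{2l}\le\frac N\lambda\Big(\frac{eC^2\lambda}\delta\Big)^l\to0 .
\]

(iii) Use \eqref{eq:round} with $\ell=\lfloor\delta N/8\rfloor$. For a fixed signal $g$ with $|g|\le1$, the variable $Z=\sum_{k\in S}\min(1,Ng_k)$ is a sum of independent terms in $[0,1]$, and $\EE Z\le C\lambda N$. Thus $\EE\lambda^{-Z}\le\exp(\EE Z/\lambda)\le e^{CN}$ and
\[
\PP(Z\ge\delta N/2)\le e^{CN}\lambda^{\delta N/2}.
\]
The signal $u'*v'$ takes at most $(9n/\ell)^{2\ell}\le(C_\delta/\lambda)^{\delta N/4}$ values. Since $\lambda\to0$, whp all of them satisfy $|(1_S/N)\wedge(u'*v')|\le\delta/2$. For the second term of \eqref{eq:round} the Cauchy-Schwarz inequality gives
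\[
\big((u''*v)(S)\big)^2\le\|u''\|^2\sum_j\Big(\sum_iv_i1_S(i+j)\Big)^2
\le\frac1\ell\sum_{i,i'}v_iv_{i'}\,\#\big(S\cap(S+i-i')\big)\le\frac{\eps\,\#S+\kappa N}{\ell},
\]
and the third term obeys the same bound. As $\#S\le CN$ whp and $\kappa\to0$, for small $\eps$ each of these two terms has mass at most $\delta/8$ on $S$.
\end{proof}

\section{Moderate noise}\label{sec:moderate}

Throughout this section we assume \eqref{eq:moderate}. The variables $z_k=(y_k-m_k)/\sqrt{m_k}$ satisfy $\EE z_k^2\le C/n$ and $\EE z_k^4\le C/(k+1)^2$. If each $V_k$ is a function of $y_k$, then
\begin{equation}\label{eq:lln}
|V_k|\le C(z_k^2+1/n)\ \text{ for all }k\qquad\Longrightarrow\qquad\sum_k(V_k-\EE V_k)\to0 .
\end{equation}
Indeed the sum over $k<\sqrt n$ tends to zero in mean, and the remaining sum has vanishing variance. In particular $\ii(a)\le\|z\|^2\le C$ whp.

We first show that a signal without large samples cannot fit appreciably better than the true one.

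\begin{proposition}\label{prop:diffuse}
There is a constant $C_1$ with the following property. For every $0<t<1$ there is $\eps>0$ such that whp every signal $x$ with $\ii(x)\le\ii(a)$ and $\max_{j\le tn}x_j\le\eps$ satisfies
\[
\ii(x)\ge\ii(a)+\sum_{k\le tn}\big(\sqrt{(x*x)_k}-\sqrt{m_k}\big)^2-C_1(1-t).
\]
\end{proposition}

\begin{proof}
Let $q=x*x$. The inequality $\log w\le2(\sqrt w-1)$, with $w=q_k/m_k$, yields
\[
\ii(y_k\|q_k)\ge\ii(y_k\|m_k)+(\sqrt{q_k}-\sqrt{m_k})^2-2z_k(\sqrt{q_k}-\sqrt{m_k}).
\]
Sum over $k\le tn$. The omitted terms of $\ii(x)$ are nonnegative, and by \eqref{eq:lln} those of $\ii(a)$ add up to at most $C(1-t)$ whp, with $C$ independent of $t$. It remains to bound
\[
\Gamma(q)=\sum_{k\le tn}z_k(\sqrt{q_k}-\sqrt{m_k})
\]
by $\delta=1-t$. Only the $x_j$ with $j\le tn$ enter $\Gamma(q)$. By Lemma~\ref{lem:bound} we may thus let $q$ range over the deterministic set $\mathcal Q=\{L^2u*u:u\in\dd_{\eps/L}\}$, on which $\|\sqrt q-\sqrt m\|$ is bounded by a constant $R$ not depending on $\eps$.

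Let $\bar z_k$ be $z_k1_{\{|z_k|\le T/\sqrt n\}}$ minus its mean. For large $n$,
\[
\EE\|z-\bar z\|^2\le\sum_k\min\Big(\frac Cn,\frac{Cn}{T^2(k+1)^2}\Big)\le\frac CT .
\]
By \eqref{eq:lln} we can fix $T$ such that $R\|z-\bar z\|\le\delta/4$ whp. For a fixed $q\in\mathcal Q$, Hoeffding's inequality gives
\[
\PP\Big(\sum_{k\le tn}\bar z_k(\sqrt{q_k}-\sqrt{m_k})\ge\frac\delta2\Big)\le\exp\Big(-\frac{\delta^2n}{8T^2R^2}\Big).
\]
Let $0<\eta<\delta^2/(8T^2R^2)$. For small $\eps$, Lemma~\ref{lem:cover} provides an $\eta$-net of $\mathcal Q$ in $\ell^1$, consisting of at most $e^{\eta n}$ points of $\mathcal Q$. Hence whp $\Gamma\le3\delta/4$ on the net. Finally $|\Gamma(q)-\Gamma(q')|\le\|z\|\,|q-q'|^{1/2}$, so it suffices to take $\eta$ so small that also $\|z\|\sqrt\eta\le\delta/4$ whp.
\end{proof}

Next we show that a signal with a pulse does fit better. The construction perturbs the true signal in a way that is invisible in the absence of the pulse.

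\begin{lemma}\label{lem:perturb}
Let $b$ be a deterministic vector with $|b_j|\le C/n$, and let the $\xi_j$ be independent and centered, with $\EE\xi_j^4\le Cn^{-4}$. Then
\[
n\max_k\big|\big((b+\xi)*(b+\xi)-b*b\big)_k\big|\to0 .
\]
\end{lemma}

\begin{proof}
Both $(b*\xi)_k$ and $\sum_{j<k/2}\xi_j\xi_{k-j}$ are sums of at most $n+1$ independent centered terms with fourth moments $O(n^{-8})$. Their fourth moments are therefore $O(n^{-6})$, and they exceed $\delta/n$ in absolute value with probability $O(n^{-2})$. Take the union over $k$. The remaining terms satisfy $n\max_j\xi_j^2\le(n^2\sum_j\xi_j^4)^{1/2}\to0$.
\end{proof}

\begin{proposition}\label{prop:pulse}
If $\liminf\EE|y-m|>0$, there is $c_1>0$ such that whp $\inf\ii\le\ii(a)-c_1$.
\end{proposition}

\begin{proof}
Since $\EE|y_k-m_k|\le C/n$, there is $\tau>0$ such that $\sum_{k\ge\tau n}\EE|y_k-m_k|\ge c$ for large $n$. Put $h_k=1_{\{y_k>m_k\}}-\PP(y_k>m_k)$ for $k\ge\tau n$, and $h_k=0$ otherwise. For $0<\gamma<1$ define
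\[
v_k=a_k(1+h_k)\in[0,2a_k],\qquad x=\gamma\be_0+v .
\]
Then $x*x=\gamma^2\be_0+2\gamma v+v*v$. We have $(v*v)_k=m_k$ for $k<\tau n$, so Lemma~\ref{lem:perturb} shows that $(v*v)_k/m_k\to1$ uniformly in $k$. Consequently
\[
\ii(x)-\ii(a)\le\gamma^2+\sum_k\Big(2\gamma v_k-y_k\log\Big(1+\frac{2\gamma v_k}{m_k}\Big)\Big)+o_{\PP}(1).
\]
The terms of the sum are independent. As $v_k/m_k\le Cn$, their second moments are $O(n^{-2}\log^2n)$, so the sum may be replaced with its mean. We use $\log(1+w)\ge w-w^{3/2}$ for $w\ge0$, together with $\EE\,v_k(y_k-m_k)=\frac12a_k\EE|y_k-m_k|$ for $k\ge\tau n$. The mean is then at most
\[
-\gamma\sum_{k\ge\tau n}\frac{a_k}{m_k}\,\EE|y_k-m_k|+(4\gamma)^{3/2}\sum_k\frac{a_k^{3/2}}{m_k^{1/2}}\le-c\gamma+C\gamma^{3/2},
\]
because $a_k/m_k\ge c$ and $a_k^{3/2}m_k^{-1/2}\le C(n(k+1))^{-1/2}$. A small fixed $\gamma$ gives the result.
\end{proof}

\begin{theorem}\label{thm:moderate}
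Let the noise be moderate.
\begin{enumerate}[label=(\roman*)]
\item If $\EE|y-m|\to0$, every approximate minimizer is consistent.
\item If $\liminf\EE|y-m|>0$, there are $t<1$ and $\eps>0$ such that every approximate minimizer satisfies $\max_{j\le tn}\hx_j>\eps$ whp. In particular none is consistent.
\item Let $\eps_n\to0$ and $n\eps_n\to\infty$. The minimizers of $\ii$ over $[0,\eps_n]^{n+1}$ are consistent, whatever the behavior of $\EE|y-m|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For every $\eta>0$ there is $C_\eta$ such that $w\log w-w+1\le\eta(w-1)^2+C_\eta|w-1|$ for $w\ge0$. Hence $\EE\,\ii(a)\le C\eta+C_\eta\EE|y-m|$, and so $\ii(\hx)\to0$. By \eqref{eq:vector} and Lemma~\ref{lem:bound} we get $|\hx*\hx-y|\to0$, and Lemma~\ref{lem:ident} applies.

(ii) Proposition~\ref{prop:pulse} gives $\ii(\hx)\le\ii(a)-c_1/2$ whp. Apply Proposition~\ref{prop:diffuse} with $t$ such that $C_1(1-t)<c_1/2$.

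(iii) For large $n$ the signal $a$ is feasible, so a constrained minimizer $x$ has $\ii(x)\le\ii(a)$. By Proposition~\ref{prop:diffuse}, for all $t\le t'<1$ the sum $\sum_{k\le tn}(\sqrt{(x*x)_k}-\sqrt{m_k})^2$ is at most $C_1(1-t')$ whp. It therefore tends to zero. It follows that $(x*x)[t]\to F(t)$, and Lemma~\ref{lem:ident} applies again.
\end{proof}

The pulse shrinks only as the square root of the number of counts per sample. The bounds below should be compared with the size $1/n$ of the true samples.

\begin{theorem}\label{thm:rate}
Let $\alpha$ be nondecreasing. There are $c_2,\lambda_0>0$, depending only on $\alpha$, such that for Poisson data with $N/n\to\lambda\in[\lambda_0,\infty)$ every approximate minimizer satisfies whp
\[
c_2\lambda^{-1/2}\le\max_{j\le n/2}\hx_j\le2\lambda^{-1/2}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Low counts}\label{sec:low}

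We now take Poisson data with $N\to\infty$ and $N/n\to0$. Define
\begin{equation}\label{eq:X}
X(t)=\sqrt{F(\tfrac12)}\,\exp\int_{1/2}^t\frac{f(s)}{F(s)+F(1-s)}\,ds,\qquad\beta=X(0)>0 .
\end{equation}
The functions $2X(t)X(1-t)$ and $F(t)+F(1-t)$ have the same logarithmic derivative and agree at $t=\frac12$, so they are equal. Hence
\begin{equation}\label{eq:system}
2\beta X(1)=F(1),\qquad2X'(t)X(1-t)=f(t).
\end{equation}
This is a continuous time form of the system $x_j\sum_{i\le n-j}x_i=r_j$ of \cite{fs}, with $r_0=|y|/2$ and $r_k=y_k/2$ for $k\ge1$. Formula \eqref{eq:X} is the counterpart of the product formulas found there. We also need the constant
\[
\ii^\circ=\int_0^1f(t)\log\frac{X(1-t)}\beta\,dt=\int_0^1\frac{f(t)F(1-t)}{F(t)+F(1-t)}\,dt ,
\]
where the second form follows from \eqref{eq:X} and Fubini's theorem.

The next inequality is the reason why the global minimization can be carried out. It says that the cross term of the autoconvolution of any sum $u+v$ can also be produced by a single pulse at the origin, with no increase of $Q$.

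\begin{lemma}\label{lem:merge}
Let $u,v,p$ be signals with $\gamma:=\sqrt{Q(u)}>0$ and $p\le2u*v$. Then $\widetilde x=\gamma\be_0+p/(2\gamma)$ satisfies
\[
Q(u+v)-Q(\widetilde x)\ge|2u*v-p|+\frac1{\gamma^2}\sum_{\substack{i,j\le n\\ i+j>n}}(u*u)_i(v*v)_j .
\]
\end{lemma}

\begin{proof}
Call the last sum $\Sigma$. One has
\[
Q(u+v)=\gamma^2+|2u*v|+Q(v),\qquad Q(\widetilde x)=\gamma^2+|p|+\frac{Q(p)}{4\gamma^2}.
\]
Since $(u*v)*(u*v)=(u*u)*(v*v)$, we get $Q(p)\le4|(u*u)*(v*v)|=4(\gamma^2Q(v)-\Sigma)$. Subtraction gives the result.
\end{proof}

\begin{theorem}\label{thm:low}
Consider Poisson data with $N\to\infty$ and $N/n\to0$. Then $\inf\ii\to\ii^\circ$. Let $\hx$ be any approximate minimizer, and let $s$ be the first index at which $\max_{j\le n/2}\hx_j$ is attained. Then $s/n\to0$, $\hx_s\to\beta$ and, for every $0<t<1$,
\begin{equation}\label{eq:copy}
\sum_{j\le tn,\ j\ne s}\Big|\hx_j-\frac{y_{j+s}}{2X(1-j/n)}\Big|\to0 .
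\end{equation}
In particular $\hx[t]\to X(t)$ for $0<t<1$.
\end{theorem}

\begin{proof}
Note that $\PP(y_0>0)\le Nm_0\to0$. By a diagonal argument, every subsequence has a further subsequence along which the following hold almost surely: $y_0=0$ eventually, $\ii(\hx)-\inf\ii\to0$, the limits in \eqref{eq:weak} and in Lemma~\ref{lem:sparse}(i),(ii), and eventually the event in Lemma~\ref{lem:sparse}(iii), for each $\delta=1,\frac12,\frac13,\ldots$. It suffices to prove the assertions along it for a fixed outcome, so all limits below are deterministic. Lemma~\ref{lem:bound} remains available, as its proof uses only \eqref{eq:weak}.

Call a sequence of signals $g$ \emph{singular} if $|y\wedge g|\to0$. Sums and bounded multiples of singular sequences are singular. By Lemma~\ref{lem:sparse}(iii), the convolution of two sequences with bounded mass and vanishing largest entry is singular.

\medskip\noindent\emph{Step 1: the upper bound.} Let $\bar y$ be any sequence of signals with $\bar y\le y$ and $|y-\bar y|\to0$. Define
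\begin{equation}\label{eq:zeta}
\zeta_0=\beta,\qquad\zeta_k=\frac{\bar y_k}{2X(1-k/n)},\quad k\ge1,
\end{equation}
and $r_j=\zeta_j\sum_{i\le n-j}\zeta_i$. By \eqref{eq:weak} and \eqref{eq:system}, $\zeta[t]\to X(t)$ on $[0,1]$, and the convergence is uniform by monotonicity. Therefore
\begin{equation}\label{eq:r}
2r_0=|\bar y|+o(1),\qquad2r_k=\bar y_k(1+o(1))\ \text{ uniformly in }k\ge1,
\end{equation}
and $Q(\zeta)=\sum_jr_j\to F(1)$. Taking $\bar y=y$ and using $(\zeta*\zeta)_k\ge2\beta\zeta_k$ for $k\ge1$, we obtain
\[
\ii(\zeta)\le\sum_ky_k\log\frac{X(1-k/n)}\beta-|y|+Q(\zeta)\to\ii^\circ .
\]
Thus $\limsup\ii(\hx)\le\ii^\circ$. By Lemma~\ref{lem:bound}, $Q(\hx)$ is bounded, and so is $\hx[t]$ for every $t<1$.

\medskip\noindent\emph{Step 2: only a cross term fits the data.} Write $\hx=u+v$, where $u$ consists of the entries larger than $N^{-1/4}$. Put $q=\hx*\hx$ and $g=u*u+v*v$. Fix $t<1$. On $[0,tn]$ the signal $u*u$ has $O(N^{1/2})$ nonzero entries, and $v*v$ coincides with a singular sequence. With Lemma~\ref{lem:sparse}(i) this gives $\limsup|y\wedge g|\le F(1)-F(t)$. Since $t$ is arbitrary, $g$ is singular.

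Choose positive $\delta_n\to0$ with $|y\wedge g|/\delta_n^2\to0$, and let
\[
G=\{k:\ y_k>0,\ g_k\le\delta_n^2y_k,\ q_k\ge\delta_ny_k\},\qquad\bar y=y1_G,\qquad p=2(u*v)1_G .
\]
Then
\[
y(G^c)\le\frac{|y\wedge g|}{\delta_n^2}+\frac{\ii(\hx)}{\log(1/\delta_n)-1}\to0,
\]
and $(1-\delta_n)q_k\le p_k\le q_k$ on $G$. The log-sum inequality gives $\sum_{k\notin G}y_k\log(y_k/q_k)\ge y(G^c)\log(y(G^c)/Q(\hx))\ge-o(1)$. Hence
\begin{equation}\label{eq:lower}
\ii(\hx)\ge\sum_{k\in G}y_k\log\frac{y_k}{p_k}-F(1)+Q(\hx)-o(1).
\end{equation}
Moreover $\sum_{k\in G}y_k|\log(y_k/p_k)|$ is bounded, because $y_k|\log(y_k/q_k)|\le\ii(y_k\|q_k)+y_k+q_k$.

\medskip\noindent\emph{Step 3: the lower bound.} The number $\gamma=\sqrt{Q(u)}$ is bounded. It is also bounded away from zero. Indeed \eqref{eq:vector}, with $B=G\cap[0,n/2]$, gives $p[\frac12]\ge c$, while $p[\frac12]\le2u[\frac12]v[\frac12]\le2\gamma\sqrt{Q(\hx)}$.

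Let $\widetilde x$ be as in Lemma~\ref{lem:merge}, and let $\zeta$ be given by \eqref{eq:zeta} for the present $\bar y$. Both signals have support $\{0\}\cup G$. The divergence between their liftings, in the sense of \cite{fs}, is
\[
D:=\sum_{i+j\le n}\ii(\zeta_i\zeta_j\|\widetilde x_i\widetilde x_j)=\sum_{j\in\{0\}\cup G}2r_j\log\frac{\zeta_j}{\widetilde x_j}-Q(\zeta)+Q(\widetilde x).
\]
We insert \eqref{eq:r}. The resulting error tends to zero, since $|\log\gamma|$ and $\sum_{k\in G}y_k|\log(y_k/p_k)|$ are bounded. As $\zeta_0\zeta_k/(\widetilde x_0\widetilde x_k)=\beta y_k/(X(1-k/n)p_k)$ on $G$, we find
\[
D=\sum_{k\in G}y_k\log\frac{y_k}{p_k}-\ii^\circ-F(1)+Q(\widetilde x)+o(1).
\]
Together with \eqref{eq:lower} this yields
\[
\ii(\hx)\ge\ii^\circ+D+\big(Q(\hx)-Q(\widetilde x)\big)-o(1).
\]
The two middle terms are nonnegative, the second one by Lemma~\ref{lem:merge}. By Step~1 both tend to zero, and $\inf\ii\to\ii^\circ$.

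The terms of $D$ with $i=0$ and \eqref{eq:vector} show that $|\beta\zeta-\gamma\widetilde x|\to0$. Put $p^\circ_k=\beta y_k/X(1-k/n)$, so that $cy\le p^\circ\le y$. Using Lemma~\ref{lem:merge} once more we arrive at
\begin{equation}\label{eq:equality}
\gamma\to\beta,\qquad|2u*v-p^\circ|\to0,\qquad\sum_{\substack{i,j\le n\\ i+j>n}}(u*u)_i(v*v)_j\to0 .
\end{equation}

\medskip\noindent\emph{Step 4: there is exactly one pulse.} Fix $0<\tau\le\frac14$ and let $u^\tau,v^\tau$ be the restrictions of $u,v$ to $[0,\tau n]$. On that interval $u*v=u^\tau*v^\tau$, so \eqref{eq:equality} gives $\liminf|y\wedge(2u^\tau*v^\tau)|\ge cF(\tau)>0$. Both factors have bounded mass and $\max_jv_j\to0$. It follows that $\max_ju^\tau_j$ and $|v^\tau|$ are bounded away from zero.

For distinct $i,i'\le(1-\tau)n$ we have
\[
\min(u_i,u_{i'})\,|v^\tau|\le\sum_{j\le\tau n}\min\big((u*v)_{i+j},(u*v)_{i'+j}\big).
\]
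By \eqref{eq:equality} and Lemma~\ref{lem:sparse}(ii), the right hand side tends to zero uniformly in $i,i'$. So the second largest entry of $u$ on $[0,(1-\tau)n]$ tends to zero. Hence eventually $s\le\tau n$ and $u_s=\hx_s\ge c$. Since $\tau$ is arbitrary, $s/n\to0$.

Let $u^\flat$ be the restriction of $u$ to $[0,(1-\tau)n]\setminus\{s\}$. Its largest entry vanishes, so $u^\flat*v^\tau$ is singular. This signal is also dominated by $2u*v$, and therefore
\[
|u^\flat|\,|v^\tau|=|u^\flat*v^\tau|\le|y\wedge(u^\flat*v^\tau)|+|2u*v-p^\circ|\to0 .
\]
Thus $|u^\flat|\to0$. On $[0,(1-\tau)n]$ one has $u*v=u_s\,\be_s*v+u^\flat*v$, so that \eqref{eq:equality} implies
\begin{equation}\label{eq:shift}
\sum_{j\le(1-2\tau)n}|2u_sv_j-p^\circ_{j+s}|\to0 .
\end{equation}
In particular the mass of $v$ on $(n/4,n/2]$ is bounded away from zero, and so is that of $v*v$ on $(n/2,n]$. By the last limit in \eqref{eq:equality}, the mass of $u*u$ on $(n/2,n]$ vanishes. Its mass on $[0,n/2]$ is $u_s^2+o(1)$. Hence $\gamma^2=u_s^2+o(1)$, which proves $\hx_s\to\beta$. Now \eqref{eq:copy} follows from \eqref{eq:shift} with $2\tau\le1-t$, from $|u^\flat|\to0$ and from the continuity of $X$. Finally \eqref{eq:copy}, \eqref{eq:weak} and \eqref{eq:system} give $\hx[t]\to\beta+\int_0^tX'=X(t)$.
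\end{proof}

\begin{corollary}\label{cor:threshold}
For Poisson data an approximate minimizer is consistent if and only if $N/n\to\infty$.
\end{corollary}

\begin{proof}
If $N/n\to\infty$, then $\EE|y-m|\le\sum_k\sqrt{m_k/N}\le C\sqrt{n/N}\to0$, and Theorem~\ref{thm:moderate}(i) applies. Otherwise $N/n\to\lambda<\infty$ along a subsequence. If $\lambda>0$, then $\EE|y_k-m_k|\ge m_k\PP(y_k=0)\ge cm_k$, and Theorem~\ref{thm:moderate}(ii) applies. If $\lambda=0$, use Theorem~\ref{thm:low}.
\end{proof}

\begin{remark}
The signal \eqref{eq:zeta} with $\bar y=y$ is itself an approximate minimizer. The algorithm of \cite{fs} never increases the divergence. If it is started from a sufficiently small positive perturbation of this signal, Theorem~\ref{thm:low} thus describes its output after any number of steps.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}
Let $\alpha=1$, so that $f(t)=t$ and the true partial sums tend to $t$. At low counts \eqref{eq:X} gives instead
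\[
X(t)=\tfrac12\sqrt{t^2+(1-t)^2}\;e^{\arctan(2t-1)} .
\]
The pulse has mass $\beta=\frac12e^{-\pi/4}\approx0.228$, and the limit measure has total mass $X(1)=\frac12e^{\pi/4}$. A single sample therefore accounts for the fraction $e^{-\pi/2}\approx0.208$ of the limit. The optimal divergence tends to
\[
\ii^\circ=\int_0^1\frac{t(1-t)^2}{t^2+(1-t)^2}\,dt=\frac{\pi-2}8 .
\]
These limits do not depend on the rates at which $N\to\infty$ and $N/n\to0$.
\end{example}

\begin{example}
In the second experiment of \cite{fs} the data are $y_k=(k+1)u_k$, with $u_k$ independent and uniform on $[1,2K^2]$. Let $\mu=\EE u_0$. The mean of the data is the autoconvolution of the constant signal $\sqrt\mu$, and minimizers exist since $y_0>0$ \cite{fs}. Dividing the data by $n^2\mu$ divides the minimizers by $n\sqrt\mu$. It produces moderate noise with $\alpha=1$ and $\EE|y-m|\to\EE|u_0-\mu|/(2\mu)>0$. By Theorem~\ref{thm:moderate}(ii), in the original units a minimizer has whp a sample larger than $cn$. By part (iii), the additional constraint $x_j\le\sqrt n$ makes the averages of the minimizers over $[t_1n,t_2n]$ converge to $\sqrt\mu$, for all $0\le t_1<t_2<1$.
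\end{example}

\section{Conclusion}

We have determined when deautoconvolution by $\ii$-divergence minimization is consistent, for Poisson data and for moderate noise. Persistent noise is fitted by means of a pulse, and at low counts the minimizers have an explicit limit. Our results concern global and approximate minimizers. We have not identified their limit when $N/n$ tends to a positive constant, nor the behavior of the other Kuhn-Tucker points that an iterative algorithm may reach.

\appendix
\section{Proof of Theorem~\ref{thm:rate}}\label{app}

Put $\sigma=\lambda^{-1/2}$. Throughout, $\sigma$ is small and fixed while $n\to\infty$, and the constants $c,C$ depend only on $\alpha$. As $\alpha$ is nondecreasing, $f\le\alpha^2$. We can thus fix $0<\tau\le10^{-3}$ such that $\sqrt{f(t+\tau)}\le1.1\,\alpha(t)$ on $[0,1-\tau]$. Write
\[
y_k=m_k+d_kg_k,\qquad d_k=\sqrt{m_k/N}.
\]
For $k\ge\tau n$ one has $c\sigma/n\le d_k\le C\sigma m_k$ and $\EE g_k^4\le C$. For these $k$ the law of $g_k$ tends to the standard normal law as $\sigma\to0$, uniformly in $k$ and large $n$.

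\medskip\noindent\emph{Step 1: whp $\inf\ii\le0.24\,\sigma^2$.} Let $\gamma=\sigma/4$, $s=\lceil\tau n\rceil$ and $\ell=\lceil\sqrt\sigma\,n\rceil$, and let $\phi$ be the uniform probability vector on $\{s,\ldots,s+\ell-1\}$. Put $h_k=g_k^+-\EE g_k^+$ for $k\ge2s$, and $h_k=0$ otherwise. Define
\[
x=a+\gamma(\be_s-\phi)+\xi,\qquad\xi_j=\frac{d_{j+s}h_{j+s}}{2\gamma}\ \text{ for }j\le n-s,\qquad\xi_j=0\ \text{ for }j>n-s .
\]
We have $d_{j+s}/(2\gamma)\le2.3\,a_j$ and, since $1/\sqrt{2\pi}<0.4$, also $h_k\ge-0.4$. So $\xi_j\ge-0.92\,a_j$. As $\gamma\phi_j\le\sqrt\sigma/n$, the vector $x$ is nonnegative for small $\sigma$.

Define deterministic numbers $\rho_k$, vanishing for $k<s$, by
\[
d_k\rho_k=\big(2\gamma\,a*(\be_s-\phi)+\gamma^2(\phi-2\be_s)*\phi\big)_k .
\]
In absolute value, the entries of $a*(\be_s-\phi)$ are at most $C/n$. For $k\ge s+\ell$ they are at most $\omega(2\sqrt\sigma)/n$, where $\omega$ is the modulus of continuity of $\alpha$. The entries of the term with $\gamma^2$ are at most $\sigma^{3/2}/n$. Hence $|\rho_k|\le C$ and $\frac1n\sum_k\rho_k^2\le C(\sqrt\sigma+\omega(2\sqrt\sigma)^2)$.

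Let $\bar q_k=m_k+d_k(h_k+\rho_k)$, and note that $\bar q_k\ge(1-C\sigma)m_k$. The signal $x*x-\gamma^2\be_{2s}$ equals $\bar q$ for $k<s$. By Lemma~\ref{lem:perturb} with $b=a-\gamma\phi$, its ratio to $\bar q$ tends to one uniformly for $k\ge s$. Therefore $\ii(x)\le\gamma^2+\ii(y\|\bar q)+o_{\PP}(1)$.

For $k<s$, \eqref{eq:scalar} gives $N\,\EE\,\ii(y_k\|\bar q_k)\le1$. For $k\ge s$ we use $(1+w)\log(1+w)-w\le\frac12(w^2+|w|^3)$, valid for $w\ge-1$, and get
\[
N\,\EE\,\ii(y_k\|\bar q_k)\le\tfrac12\big(\operatorname{Var}(g_k-h_k)+\rho_k^2\big)+C\sigma .
\]
The variance is $1$ for $k<2s$. For $k\ge2s$ it equals $\operatorname{Var}(g_k^-)$, which tends to $\frac12-\frac1{2\pi}$ as $\sigma\to0$. By \eqref{eq:lln}, whp $\ii(x)/\sigma^2$ is at most
\[
\frac1{16}+\frac14-\frac1{4\pi}+2\tau<0.235,
\]
up to a term that vanishes with $\sigma$. This proves the claim.

\medskip\noindent\emph{Step 2: the upper bound.} Note that $\max_ky_k\to0$, since $\EE\|y\|^2\to0$. By \eqref{eq:scalar} and \eqref{eq:vector}, for each fixed $K$ we have whp
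\begin{equation}\label{eq:few}
(x*x)(B)\le4\sigma^2\qquad\text{whenever }\ii(x)\le\sigma^2\text{ and }\#B\le K .
\end{equation}
By Step~1 this applies to $\hx$, and $B=\{2j\}$ gives $\hx_j\le2\sigma$ for $j\le n/2$.

\medskip\noindent\emph{Step 3: the lower bound.} In view of Step~1, it suffices to find $c_2$ such that whp every $x$ with $\ii(x)\le\sigma^2$ and $\max_{j\le n/2}x_j\le c_2\sigma$ has $\ii(x)\ge0.245\,\sigma^2$.

Let $\chi(w)=\max(-T,\min(w,T))$. Fix $T$ so large that $\operatorname{Var}\chi(g_k)\ge0.995$ for $k\ge\tau n$ and all small $\sigma$. For a signal $q$ put
\[
H(q)=\frac1n\sum_{\tau n\le k\le n/2}\Big(\chi(g_k)-\chi\Big(\frac{q_k-m_k}{d_k}\Big)\Big)^2 .
\]
The divergence $\ii(y_k\|q_k)$ is the integral of $|y_k-w|/w$ over the interval between $y_k$ and $q_k$. Keeping only the part where $|w-m_k|\le Td_k$, we obtain
\begin{equation}\label{eq:H}
\ii(y\|q)\ge\frac{nH(q)}{2N(1+C\sigma)} .
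\end{equation}
For deterministic $q$ one has $\EE H(q)\ge0.496$, so Hoeffding's inequality gives $\PP(H(q)<0.494)\le e^{-cn}$. Moreover $|H(q)-H(q')|\le C|q-q'|/\sigma$, and changing a bounded number of entries of $q$ changes $H(q)$ by $O(1/n)$.

Let $\delta>0$, take $L=L(\alpha,1,\frac12)$ from Lemma~\ref{lem:bound}, and put, in the notation of Lemma~\ref{lem:cover},
\[
c_2=2\eps(\delta),\qquad\eps'=L\min\big(\eps(\delta),\eps(\delta\sigma)\big).
\]
Write the restriction of $x$ to $[0,n/2]$ as $u+v$, where $u$ consists of the entries larger than $\eps'$. The signal $u*u$ has at most $(L/\eps')^2$ nonzero entries, so \eqref{eq:few} gives $|u|^2=|u*u|\le4\sigma^2$. Hence $u/(2\sigma)\in\dd_{\eps(\delta)}$ and $v/L\in\dd_{\eps'/L}$. By Lemma~\ref{lem:cover}, the possible signals $2u*v+v*v$ are covered by at most $e^{2\delta n}$ deterministic sets of diameter at most $(4L+L^2)\delta\sigma$.

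Choose $\delta$ so small that $2\delta<c$ and $C(4L+L^2)\delta\le0.001$, where $c$ and $C$ are the constants in the two bounds on $H$. This choice does not depend on $\sigma$. A union bound over one signal from each set shows that whp $H(2u*v+v*v)\ge0.493$ for all the $x$ under consideration. Adding $u*u$ gives $H(x*x)\ge0.492$. By \eqref{eq:H}, $\ii(x)\ge0.245\,\sigma^2$ for small $\sigma$. \qed

\end{document}
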